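\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pr}{\noindent{\bf Proof}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{On the least favourable distribution for the $T$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Novak has bounded from below the worst-case relative error of normal approximation to the tail of Student's statistic. His bound comes from a two-point distribution.

We evaluate the worst case itself. Over zero-mean unit-variance laws with $\E|X|^3\le\beta=o(\sqrt n)$, the largest tail probability is asymptotically equal to a binomial tail, from the central zone up to large deviations. Thus the two-point distribution is asymptotically least favourable.

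For every $n$, every $\beta$ and every threshold we find the logarithm of the largest tail probability up to an explicit logarithmic term. The upper bound is a Hoeffding-type inequality for self-normalised sums that has the optimal exponent and needs no symmetry.

As a consequence, Novak's divergence result is sharpened to a necessary and sufficient condition.
\end{abstract}

\section{Introduction}

The $T$-test rejects the hypothesis $\E X=0$ in favour of a positive mean when Student's statistic is large. If one only knows that the law of $X$ belongs to a certain class, then the size of the test is the supremum of a tail probability over that class. This paper is about that supremum.

Let $X,X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) random variables (r.v.s). Put
$$
S_n=\sum_{i=1}^nX_i,\quad T_n=\sum_{i=1}^nX_i^2,\quad
t_n^*=\frac{S_n}{\sqrt{T_n}},\quad t_n=\frac{t_n^*}{\sqrt{1-t_n^{*2}/n}},
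$$
with $t_n^*=0$ if $T_n=0$. Student's statistic $t_n$ is an increasing function of the self-normalised sum $t_n^*$, so we work with the latter. We write $\Phi_c$ for the standard normal tail and $\Psi_n^c$ for the tail of Student's law with $n$ degrees of freedom.

Let ${\cal P}_n$ be the class of laws of i.i.d.\ samples of bounded r.v.s with $\E X=0$, $\E X^2=1$. Novak (\cite{N}, Theorem 1) has shown that, as $n\to\infty$,
\begin{gather}
\inf_{x\ge0}\sup_{{\cal P}_n}\big|\p(t_n^*\ge x)/\Phi_c(x)-1\big|\ge1/4+o(1),\label{N1}\\
\sup_{{\cal P}_n}\big|\p(t_n^*\ge x)/\Phi_c(x)-1\big|\to\infty
\qquad(x\to\infty,\ x\le\sqrt n\,).\label{N2}
\end{gather}
His Theorem 2 is the analogue for $\Psi_n^c$. The proofs use the distribution
\begin{equation}\label{two}
\p\big(X=\sqrt{p/q}\,\big)=q,\qquad \p\big(X=-\sqrt{q/p}\,\big)=p\qquad(q=1-p).
\end{equation}

Over the whole of ${\cal P}_n$ the exact answer is simple. Under (\ref{two}), $\p(t_n^*=\sqrt n)=q^n\to1$ as $p\to0$. Hence the supremum in (\ref{N2}) equals $1/\Phi_c(x)-1$, and the left-hand side of (\ref{N1}) equals $1$ for every $n$. This observation goes back in essence to Bahadur and Savage \cite{BS}.

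The substantial question is how the worst case depends on the third moment. For $\beta\ge1$ let ${\cal P}_n(\beta)$ be the part of ${\cal P}_n$ where $\E|X|^3\le\beta$, and set
$$
U_n(x,\beta)=\sup_{{\cal P}_n(\beta)}\p(t_n^*\ge x).
$$
These classes exhaust ${\cal P}_n$. Boundedness of $X$ is never used below and may be dropped from the definition.

Uniform results locate $U_n$ only roughly. The Berry--Esseen inequality
\begin{equation}\label{BE}
|\p(t_n^*\ge x)-\Phi_c(x)|\le25\beta/\sqrt n
\end{equation}
of Shao \cite{S05} settles the case of bounded $x$. Jing, Shao and Wang \cite{JSW} bound $|\ln(\p(t_n^*\ge x)/\Phi_c(x))|$ in the zone of moderate deviations by an unspecified multiple of $(1+x)^3\beta/\sqrt n$.

Sharper results concern a given distribution or require further moments. Shao \cite{S97} found the rate of large deviations, and Jing, Shao and Zhou \cite{JSZ} justified a saddlepoint approximation. Wang \cite{W} proved that the ratio of the tails is equivalent to $\exp(-x^3\E X^3/(3\sqrt n))$ if $\E X^4<\infty$ and $x=O(n^{1/6})$; see Gao, Shao and Shi \cite{GSS} for extensions.

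Exponential inequalities for $t_n^*$ with sharp exponents are known for symmetric r.v.s (Efron \cite{E}, Fan \cite{F}). Pinelis \cite{P} has bounds for asymmetric r.v.s that rely on a modified statistic or on a restriction on the asymmetry. To our knowledge, neither the asymptotics nor the exponential rate of $U_n$ has been found before.

We show that both are those of distribution (\ref{two}). Section 2 states the results. Section 3 gives an inequality that does not involve the sample size, and Section 4 deals with critical values. Section 5 contains the proofs.

\section{The worst case for the $T$-test}

Given $\beta\ge1$, let $p\in(0,1/2]$ be the value for which (\ref{two}) has third absolute moment $\beta$:
$$
\frac{p^2+q^2}{\sqrt{pq}}=\beta,\qquad\hbox{that is,}\qquad
\sqrt{pq}=\frac{\sqrt{\beta^2+8}-\beta}4\,.
$$
Then $p\asymp\beta^{-2}$. Put $\gamma=(q-p)/\sqrt{pq}$; note that $\gamma\le\beta$. For $0\le\theta\le p$ define
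$$
x(\theta)=\frac{\sqrt n\,(p-\theta)}{\sqrt{p^2+(q-p)\theta}}\,,\qquad
H(\theta)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}q\,.
$$
The function $x(\cdot)$ decreases from $\sqrt n$ to $0$. Let $\theta_x$ be its inverse, and let $x_k=x(k/n)$.

Denote by $B$ a binomial r.v.\ with parameters $n,p$. Under (\ref{two}) the statistic $t_n^*$ is a decreasing function of the number of negative observations (cf.\ \cite{N}), which gives
\begin{equation}\label{low}
U_n(x,\beta)\ge\p(B\le n\theta_x)\qquad(0\le x\le\sqrt n\,).
\end{equation}
Our first theorem says that asymptotically no other distribution gives more.

\begin{theorem}\label{T1}
Let $\beta=\beta_n\ge1$ and $\beta/\sqrt n\to0$. For every fixed $\ve\in(0,1)$,
\begin{equation}\label{main}
U_n(x_k,\beta)=(1+o(1))\,\p(B\le k)
\end{equation}
uniformly in integers $k\in[\ve np,np]$. If $0\le x=o(\sqrt n/\beta)$, then
\begin{equation}\label{ratio}
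\sup_{{\cal P}_n(\beta)}\frac{\p(t_n^*\ge x)}{\Phi_c(x)}
=(1+o(1))\exp\big(x^2/2-nH(\theta_x)\big),
\end{equation}
and
\begin{equation}\label{exp}
x^2/2-nH(\theta_x)=\frac{\gamma x^3}{3\sqrt n}+O\Big(\frac{\beta^2x^4}n\Big).
\end{equation}
\end{theorem}

On the scale of $t_n$, the range of (\ref{main}) reaches any fixed multiple of $\sqrt n/\beta$. Between the points $x_k$ the function $U_n$ is bracketed by monotonicity. Whenever the supremum in (\ref{ratio}) is at least $2$, subtracting $1$ from it gives the largest absolute relative error over ${\cal P}_n(\beta)$.

The next theorem is non-asymptotic and covers all thresholds.

\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$ be independent zero-mean r.v.s, not necessarily identically distributed. Suppose that $\sigma^2=n^{-1}\sum\E X_i^2\in(0,\infty)$ and $n^{-1}\sum\E|X_i|^3\le\beta\sigma^3$. Then
\begin{equation}\label{Hoef}
\p(t_n^*\ge x)\le\frac{20}{1-x^2/n}\,e^{-nH(\theta_x)}\qquad(0\le x<\sqrt n\,).
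\end{equation}
The exponent is optimal: for all $n\ge1$, $\beta\ge1$ and $0\le x\le\sqrt n$,
\begin{equation}\label{log}
\big|\ln U_n(x,\beta)+nH(\theta_x)\big|\le2\ln(1+np)+5.
\end{equation}
\end{theorem}

The exponent in (\ref{Hoef}) has the form of the one in Hoeffding's inequality \cite{H}. Here a third moment takes the place of boundedness.

We can now say exactly on which classes ${\cal P}_n(\beta)$ the divergence (\ref{N2}) occurs.

\begin{corollary}\label{C3}
Let $\beta=\beta_n\ge2$, $x\to\infty$ and $x\le\sqrt n$. Then
$$
\sup_{{\cal P}_n(\beta)}\big|\p(t_n^*\ge x)/\Phi_c(x)-1\big|\to\infty
\quad\Longleftrightarrow\quad\beta x^3/\sqrt n\to\infty .
$$
If $\gamma x^3/\sqrt n\to c<\infty$, then $U_n(x,\beta)/\Phi_c(x)\to e^{c/3}$. For $x=o(\sqrt n)$ both statements also hold with $\Psi_n^c$ in place of $\Phi_c$.
\end{corollary}

{\it Remark}. The cubic term in (\ref{exp}) could be guessed from Wang's formula and Shevtsova's inequality $|\E X^3|\le\gamma$ (see \cite{MS}, formula (15)). Those results do not give (\ref{main}) or (\ref{ratio}). The class contains laws with arbitrarily large fourth moments, and far enough in the tail the cubic term no longer determines the asymptotics.

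\section{A Poisson bound}

Let $\pi_\lambda$ be a Poisson r.v.\ with mean $\lambda$. Novak \cite{N} noticed that under (\ref{two}) with $np\to\lambda$ the statistic $t_n^*$ converges in law to $Y_\lambda=(\lambda-\pi_\lambda)/\sqrt{\pi_\lambda}$. It turns out that this limit controls all samples with a given Lyapunov fraction.

\begin{proposition}\label{P4}
Let $X_1,\dots,X_n$ be independent zero-mean r.v.s such that $0<\sum\E|X_i|^3<\infty$. Set $\lambda=(\sum\E X_i^2)^3/(\sum\E|X_i|^3)^2$. For every real $k\in(0,\lambda]$,
$$
\p\big(t_n^*\ge(\lambda-k)/\sqrt k\,\big)\le20\,e^{-\lambda}(e\lambda/k)^k .
$$
\end{proposition}

Here $e^{-\lambda}(e\lambda/k)^k$ is the Chernoff bound for the probability
$$\p\big(Y_\lambda\ge(\lambda-k)/\sqrt k\,\big)=\p(\pi_\lambda\le k).$$
For integer $k$ it exceeds that probability by a factor of at most $e\sqrt k$.

\section{A calibrated test}

Suppose that a bound $\beta$ on the standardised third absolute moment is available. Given a level $\alpha<1/2$, take the largest integer $k$ with $\p(B\le k)\le\alpha$. Reject the hypothesis $\E X=0$ when
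$$
t_n\ge(np-k)\big/\sqrt{k(1-k/n)}\,.
$$
By Theorem \ref{T1}, the size of this test is at most $(1+o(1))\alpha$, provided that $\beta=o(\sqrt n)$ and $k\ge\ve np$. For fixed $\beta$ this allows levels as small as $e^{-cn}$ with any $c<\ln(1/q)$.

The rule cannot be relaxed by a single step: with $k+1$ in place of $k$, distribution (\ref{two}) makes the size exceed $\alpha$. If a guarantee for a given $n$ is wanted, one may use any critical value for which the right-hand side of (\ref{Hoef}) is at most $\alpha$.

\section{Proofs}

Let $P$ be the law of $X$. In the setting of Theorem \ref{T2}, let $P$ be the average of the laws of the $X_i$, and let $X$ have law $P$. As $t_n^*$ does not depend on the scale, we rescale so that
\begin{equation}\label{mom}
\E X=0,\qquad\E X^2=pq,\qquad\E|X|^3\le pq(p^2+q^2).
\end{equation}
Distribution (\ref{two}) becomes that of a r.v.\ $X^\circ$ taking the values $p$ and $-q$ with probabilities $q$ and $p$. It gives equality in (\ref{mom}).

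For $0<\theta<p$ write $H=H(\theta)$ and
\begin{gather*}
m=p-\theta,\qquad\nu=\theta(1-\theta),\qquad s=m^2+\nu,\qquad\tau=m^2/\nu,\qquad\omega=\nu/s,\\
\eta=\frac{q\theta}{p(1-\theta)}\in(0,1),\qquad L=\ln\frac1\eta=-H'(\theta),\qquad w=\frac{1-\eta}{1+\eta}\,.
\end{gather*}
Direct calculation gives
\begin{gather}
s=pq-(q-p)m,\qquad x(\theta)^2=nm^2/s,\qquad\omega=1-x(\theta)^2/n,\label{i1}\\
\theta=\frac{p\eta}{q+p\eta}\,,\qquad H=-L\theta-\ln(q+p\eta),\qquad
\frac1w=1-2\theta+\frac{2\nu}m\,.\label{i2}
\end{gather}
By Taylor's formula,
\begin{equation}\label{i3}
H=\int_0^1\frac{(1-u)m^2}{d(u)}\,du,
\end{equation}
where
$$
d(u)=(p-um)(q+um)=u\nu+(1-u)pq+u(1-u)m^2 .
$$
Note that $(1-u)pq\le d(u)\le pq$. Also $H\le m^2/(pq)$, since $\ln y\le y-1$.

As $\theta$ decreases from $p$ to $0$, the quantity $\tau$ increases from $0$ to $\infty$, and $d\tau/d\theta=-m^2/(w\nu^2)$. Define $h$ on $[0,\infty)$ by $h(\tau)=H(\theta)$, $h(0)=0$. Using $m=pq(1-\eta)/(q+p\eta)$ and $\nu=pq\eta/(q+p\eta)^2$, we get
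\begin{equation}\label{h}
h'(\tau)=\frac{Lw\nu^2}{m^2}=\frac\nu{2pq}\cdot\frac L{\sinh L}\,.
\end{equation}
Both factors on the right decrease as $\tau$ grows. Hence $h$ is increasing and concave.

The argument has three stages. Lemmas \ref{L5} and \ref{L6} show that $X^\circ$ maximises certain exponential moments. Lemmas \ref{L7} and \ref{L8} turn this into a bound for the non-linear event $\{t_n^*\ge x\}$. A change of measure then yields the exact asymptotics.

The first lemma is a recentering inequality of the kind obtained by Mattner and Shevtsova (\cite{MS}, Lemma 2.5). We prove it by their method of two-point interpolation.

\begin{lemma}\label{L5}
If (\ref{mom}) holds and $0\le v\le p$, then $\E|X-v|^3\le\E|X^\circ-v|^3$.
\end{lemma}

\pr. If $p=1/2$, then (\ref{mom}) forces $X$ to have the law of $X^\circ$. The case $v=0$ is part of (\ref{mom}). So let $p<1/2$ and $v>0$. Put $f_v(y)=|y-v|^3$ and
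$$
\Lambda f=f'(p)+f'(-q)-2\big(f(p)-f(-q)\big)=\int_{-q}^p(p-y)(y+q)f'''(y)\,dy .
$$
The weight in the integral is symmetric about $(p-q)/2<0$, and $f_v'''(y)=6\,{\rm sgn}(y-v)$. Therefore $\Lambda f_v<\Lambda f_0<0$, and $c=\Lambda f_v/\Lambda f_0>1$.

Since $\Lambda(cf_0-f_v)=0$, there is a polynomial $\pi$ of degree at most two such that $R=cf_0-f_v+\pi$ and $R'$ both vanish at $-q$ and $p$. By Rolle's theorem, $R'$ has a third zero between these points and $R''$ has two zeros between them.

We have $R'''<0$ on $(-\infty,0)$ and $R'''>0$ on $(0,\infty)\setminus\{v\}$. So $R''$ has the signs $+,-,+$, and $R'$ has the signs $-,+,-,+$. Thus $R\ge0$, and
$$
\E f_v(X)\le c\,\E|X|^3+\E\pi(X)\le c\,\E|X^\circ|^3+\E\pi(X^\circ)=\E f_v(X^\circ).
$$
\qed

Set $a_-=L\eta(4-\eta)/3$ and $a_+=2L\eta/(1+\eta)=L(1-w)$. Then $0<a_-<a_+$. For $a\in[a_-,a_+]$ put $b=L-a$ and
$$
F(z)=e^{-az-bz^2},\qquad M(z)=1-az+c_2z^2+c_3|z|^3,
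$$
where $c_2,c_3$ are determined by $M(1)=F(1)$ and $M'(1)=F'(1)$.

\begin{lemma}\label{L6}
We have $c_3>0$, $M''(0)>F''(0)$, and $M(z)>F(z)$ for all real $z\notin\{0,1\}$. If (\ref{mom}) holds and $0\le\zeta\le p$, then
\begin{equation}\label{EM}
\E M(p-\zeta-X)\le(q+p\eta)\big(1+\zeta(a+2b\theta)\big).
\end{equation}
\end{lemma}

\pr. Write $u=1-\eta$. The two conditions at $z=1$ read
\begin{equation}\label{cc}
c_2+c_3=a-u,\qquad2c_2+3c_3=(1+\eta)(a-a_+)\le0 .
\end{equation}
Since $\sinh L>L$, we have $a_+<u$. Consequently,
$$
c_3=2u-au-2L\eta\ge2(u-a_+)>0,\qquad b>L-u>u^2/2>a^2/2 .
$$

Next, put $\Gamma=(M''(0)-F''(0))/2=c_2+b-a^2/2$. Substituting $c_2$ and $L=\sum_{j\ge1}u^j/j$, we obtain
$$
\Gamma=(3-2u)L-3u+\frac{u^2}2-\frac{(u-a)^2}2
=\sum_{j\ge4}\frac{j-3}{j(j-1)}u^j-\frac{(u-a)^2}2\,.
$$
The coefficients with $4\le j\le9$ are at least $1/12$. On the other hand, $a_-=(1+u/3)L\eta$ and $L\eta=u-\sum_{j\ge2}u^j/(j(j-1))$. Hence
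$$
0<u-a\le u-a_-=\Big(1+\frac u3\Big)\sum_{j\ge2}\frac{u^j}{j(j-1)}-\frac{u^2}3
\le\frac{u^2}6+\frac{u^3}3+\frac{u^4}2\,.
$$
Indeed, the power series of $u-a_-$ starts with $u^2/6+u^3/3$, and its coefficients are non-negative and sum to $1$. It follows that
\begin{align*}
72\,\Gamma/u^4&\ge6(1+u+\dots+u^5)-(1+2u+3u^2)^2\\
&=(1-u)(5+7u+3u^2-3u^3-6u^4)>0 .
\end{align*}

Consider $G=M-F$ on $[0,\infty)$. With $y=(2bz+a)/\sqrt{2b}>0$, the derivative $F'''(z)$ is a positive constant times $(3y-y^3)e^{-y^2/2}$. This function is non-positive for $y\ge\sqrt3$, and its logarithm has a negative second derivative on $(0,\sqrt3)$. So $G'''=6c_3-F'''$ has at most two zeros on $[0,\infty)$, and $G$ has at most five, counting multiplicities.

The points $0$ and $1$ account for four zeros. As $G$ is positive for small $z>0$ and for large $z$, the total multiplicity of its zeros in $(0,\infty)$ is even. There is therefore no fifth zero, and $G>0$ on $(0,\infty)\setminus\{1\}$. For $z>0$ we also have
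$$
G(-z)-G(z)=2\big(az-e^{-bz^2}\sinh az\big)>0,
$$
because $\sinh y\le ye^{y^2/6}$ for $y\ge0$ and $b>a^2/6$. This proves the first assertion.

By (\ref{mom}), Lemma \ref{L5} and $c_3>0$, the left-hand side of (\ref{EM}) is at most
\begin{align*}
qM(-\zeta)+pM(1-\zeta)={}&q+p\eta+\zeta\big(qa+p\eta(a+2b)\big)\\
&+\zeta^2\big(c_2+c_3(3p+(q-p)\zeta)\big).
\end{align*}
Since $3p+(q-p)\zeta\le3/2$, the last term is non-positive by (\ref{cc}). Now (\ref{EM}) follows from (\ref{i2}). \qed

Let $D(Q\|P)=\int\ln(dQ/dP)\,dQ$ denote the relative entropy.

\begin{lemma}\label{L7}
Let $P$ obey (\ref{mom}) and let $0<\theta<p$. Let $Q$ be a law with a bounded density with respect to $P$, with mean $\mu>0$ and variance $V$.

{\rm(a)} If $\mu\le m$ and $V\le\rho\mu$, where $0<\rho\le\nu/m$, then
$$D(Q\|P)\ge h\Big(\frac{m+5\mu}{6\rho}\Big).$$

{\rm(b)} If $\mu=ym$ and $V\le(1+\xi)y^2\nu$, where $y\ge1$ and $\xi\ge0$, then
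$$D(Q\|P)\ge H\,\frac{1+\frac23\ln y}{1+\xi}\,.$$
\end{lemma}

\pr. (a) As $\theta$ decreases to $0$, the ratio $\nu/m$ decreases continuously to $0$ and $m$ increases. So it suffices to treat the case $\rho=\nu/m$.

Take $a=a_-$. Then $b=Lw(1+\kappa)$ with $\kappa=\eta(2-\eta)/3$. Put $\zeta=m-\mu$ and $Z=p-\zeta-X$. Under $Q$ the r.v.\ $Z$ has mean $\theta$ and variance $V\le\nu-\rho\zeta$. By Jensen's inequality, $D(Q\|P)\ge\E_Q\ln F(Z)-\ln\E_PF(Z)$. Lemma \ref{L6} and (\ref{i2}) now give
\begin{align*}
D(Q\|P)&\ge-a\theta-b(\theta^2+V)-\ln(q+p\eta)-\zeta(a+2b\theta)\\
&=H+b(\nu-V)-\zeta\big(L-b(1-2\theta)\big)\ \ge\ H-\zeta(L-bJ),
\end{align*}
where $J=1-2\theta+\rho=1/w-\rho$. Thus $L-bJ=Lw(\rho-\kappa J)$. Further,
$$
J=\frac{pq+m^2}m\ge\frac{\rho\,pq}\nu=\frac{\rho(q+p\eta)^2}\eta\ge\frac{\rho(1+\eta)^2}{4\eta}\,,
$$
so $\kappa J\ge\rho(2+3\eta-\eta^3)/12\ge\rho/6$. By (\ref{h}), $Lw\rho=h'(\tau)/\rho$. Since $h$ is concave and $\tau=m/\rho$,
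$$
D(Q\|P)\ge h(\tau)-\frac{5\zeta}{6\rho}\,h'(\tau)\ge h\Big(\tau-\frac{5\zeta}{6\rho}\Big)
=h\Big(\frac{m+5\mu}{6\rho}\Big).
$$

(b) We start from the argument of Nishiyama and Sason (\cite{NS}, Theorems 1 and 2). Let $g=dQ/dP$. Then
$$
g\ln g-g+1=\int_0^1\frac{(1-u)(g-1)^2}{1-u+ug}\,du,\qquad\mu=\E_P\big[(g-1)(X-u\mu)\big].
$$
Applying the Cauchy--Schwarz inequality with the weight $1-u+ug$ to the second identity, we get
$$
D(Q\|P)\ge\int_0^1\frac{(1-u)\mu^2\,du}{uV+(1-u)pq+u(1-u)\mu^2}\,.
$$
Put $r=1-y^{-2}$. The denominator is at most $(1+\xi)y^2\big(d(u)-(1-u)pqr\big)$. By (\ref{i3}) and $d(u)\le pq$,
\begin{align*}
(1+\xi)D(Q\|P)-H&\ge\int_0^1\frac{(1-u)^2m^2pqr\,du}{d(u)\big(d(u)-(1-u)pqr\big)}\\
&\ge\frac{m^2}{pq}\int_0^1\frac{(1-u)^2r\,du}{1-(1-u)r}
=\frac{m^2}{pq}\sum_{j\ge1}\frac{r^j}{j+2}\,.
\end{align*}
The last expression is at least $\frac13H\sum_{j\ge1}r^j/j=\frac23H\ln y$. \qed

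\begin{lemma}\label{L8}
Let $X_1,\dots,X_n$ be independent, with average law $P$ obeying (\ref{mom}). Let $0<\theta<p$, $x=x(\theta)$ and $Y=S_n/(nm)$. For $0\le\delta\le1$,
$$
\p\big(t_n^*\ge x,\ |Y-1|\ge\delta\big)\le\frac{20}\omega\exp\Big(-nh\big((1+\delta/12)\tau\big)\Big).
$$
\end{lemma}

\pr. Put $h_\delta=h((1+\delta/12)\tau)$. By concavity, $h_\delta\le(1+\delta/12)H$. If $nH<2$, then the asserted bound exceeds $1$. So assume that $nH\ge2$. By (\ref{i1}),
\begin{equation}\label{event}
\{t_n^*\ge x\}=\{Y>0,\ T_n/n\le sY^2\}.
\end{equation}

Let $A\subset\{t_n^*\ge x,\ y'\le Y\le y''\}$ be an event of positive probability. Set $Q=n^{-1}\sum_i\p(X_i\in\cdot\,|A)$; its density $g=dQ/dP$ is at most $1/\p(A)$. We use Csisz\'ar's conditioning argument \cite{C}. By Jensen's inequality and the inequality between the geometric and arithmetic means,
$$
nD(Q\|P)=\E\Big(\sum_i\ln g(X_i)\Big|A\Big)\le\ln\frac{\prod_i\E g(X_i)}{\p(A)}\le\ln\frac1{\p(A)}\,.
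$$
Thus $\p(A)\le e^{-nD(Q\|P)}$. The mean of $Q$ is $ym$, where $y=\E(Y|A)$. The conditional variance of $Y$ is at most $(y-y')(y''-y)$. So by (\ref{event}) the variance of $Q$ obeys
\begin{equation}\label{V}
V\le\nu\big(y^2+(y-y')(y''-y)/\omega\big).
\end{equation}

{\it The part $Y\le1-\delta$}. Divide $(0,1]$ into $\lceil12/\omega\rceil$ equal intervals $(y',y'']$, and split the event accordingly. As $uv/(u+v)$ increases in both positive arguments,
$$(y-y')(y''-y)\le(y''-y')\,y(1-y)\le\omega y(1-y)/12 .$$
Hence Lemma \ref{L7}(a) applies with $\rho=(\nu/m)(1+11y)/12$. It gives
$$
D(Q\|P)\ge h\Big(\Big(1+\frac{1-y}{1+11y}\Big)\tau\Big)\ge h_\delta .
$$
This part has probability at most $(1+12/\omega)e^{-nh_\delta}$.

{\it The part $Y\ge1+\delta$}. Use the intervals $[y_j,y_{j+1})$, where $y_j=(1+\delta)(1+\omega/3)^j$, $j\ge0$. On the $j$-th interval $(y-y_j)/y\le\ln(y/y_j)$ and $(y_{j+1}-y)/y\le\omega/3$. By (\ref{V}), Lemma \ref{L7}(b) applies with
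$$\xi=\tfrac13\ln(y/y_j)\le\min\{\tfrac13\ln y,\ \tfrac19\}.$$
Therefore
$$
D(Q\|P)\ge H(1+0.3\ln y_j)\ge H\big(1+(\delta+j\omega)/12\big)\ge h_\delta+j\omega H/12 .
$$
Here we used $\ln(1+\delta)\ge\delta\ln2$, $\ln(1+\omega/3)\ge\omega\ln(4/3)$ and $0.3\ln(4/3)>1/12$. This part has probability at most
$$e^{-nh_\delta}\sum_{j\ge0}e^{-j\omega/6}\le(1+6/\omega)e^{-nh_\delta}.$$
It remains to add the two bounds and recall that $\omega\le1$. \qed

\pr\ of Theorem \ref{T1}. Note that $np\to\infty$. We argue along sequences, passing to subsequences when convenient; this gives the stated uniformity.

{\it Step 1: the expansion}. Let $x=o(\sqrt n/\beta)$, $\theta=\theta_x$ and $r=m/\sqrt{pq}$. By (\ref{i1}), $x^2/n=r^2/(1-\gamma r)$. Thus $r\le x/\sqrt n$ and $\beta r\to0$. Since $d(u)=pq(1-u\gamma r-u^2r^2)$, formula (\ref{i3}) yields
$$
H=\frac{r^2}2+\frac{\gamma r^3}6+O(\beta^2r^4),\qquad\hbox{while}\qquad
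\frac{x^2}{2n}=\frac{r^2}2+\frac{\gamma r^3}2+O(\beta^2r^4).
$$
As $r=(1+O(\beta r))x/\sqrt n$, we obtain (\ref{exp}). Note also that
\begin{equation}\label{mp}
m/p=r\sqrt{q/p}\le2\beta r\to0 .
\end{equation}

For bounded thresholds, (\ref{main}) and (\ref{ratio}) follow from (\ref{BE}) and (\ref{exp}). From now on $\ve p\le\theta<p$ and $x=x(\theta)\to\infty$; constants may depend on $\ve$. We have $\eta\ge\ve/2$ and $1-\eta=m/(p(1-\theta))$. Therefore
\begin{equation}\label{ord}
\nu\asymp s\asymp p,\qquad L\asymp w\asymp1-\eta\asymp m/p,\qquad x^2\asymp n\tau\asymp npL^2 .
\end{equation}
Set
$$
K=\frac{e^{-nH}}{(1-\eta)\sqrt{2\pi n\nu}}\asymp\frac{e^{-nH}}x\,.
$$

{\it Step 2: the binomial tail}. Let $k=n\theta$ be an integer. Since $n-k\ge k$, for $0\le i<k$
$$
\frac{\p(B=k-i-1)}{\p(B=k-i)}=\eta\,\frac{1-i/k}{1+(i+1)/(n-k)}\ge\eta\Big(1-\frac{2i+1}k\Big).
$$
Hence $\p(B=k-j)\ge\p(B=k)\,\eta^j(1-j^2/k)$ for all $j\ge0$, the case $j^2\ge k$ being trivial. Sum over $j$ and use $\sum j^2\eta^j\le2/(1-\eta)^3$ and $k(1-\eta)^2\asymp x^2\to\infty$. By Stirling's formula,
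\begin{equation}\label{lowK}
\p(B\le k)\ge(1-o(1))K .
\end{equation}
In Steps 3--5 we prove that, for every sequence of laws obeying (\ref{mom}), and whether or not $n\theta$ is an integer,
\begin{equation}\label{upK}
\p(t_n^*\ge x)\le(1+o(1))K .
\end{equation}

{\it Step 3: linearisation}. Take $\delta=x^{-3/2}$. As $\tau=O(p)$, the value of $\theta$ that corresponds to $2\tau$ is at least a constant times $p$. So $h'(2\tau)$ is bounded away from zero by (\ref{h}). Lemma \ref{L8} and (\ref{ord}) give, for some $c>0$,
$$
\p\big(t_n^*\ge x,\ |Y-1|\ge\delta\big)=O\big(e^{-nH-c\sqrt x}\,\big)=o(K).
$$

Put $Z=p-X$ and $W=(1-w)Z+wZ^2$. Define $W_i$ from $X_i$ in the same way, and let $\Sigma=W_1+\dots+W_n$. By (\ref{i2}), $1-w+2pw=2ws/m$. Together with $p^2-2pm+s=\theta$, this gives
$$
\Sigma/n-\theta=w\big(T_n/n-s-2s(Y-1)\big).
$$
On the event (\ref{event}) the right-hand side is at most $ws(Y-1)^2$. Hence
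$$
\p(t_n^*\ge x)\le\p(\Sigma\le N)+o(K),\qquad N=n\theta+nws\delta^2 .
$$
By (\ref{ord}), $L(N-n\theta)=O(x^2\delta^2)\to0$.

{\it Step 4: change of measure}. Apply Lemma \ref{L6} with $a=a_+$ and $\zeta=0$. Then $F(Z)=e^{-LW}$. With $\Delta=n\,\E(M-F)(Z)\ge0$ we have
$$
\E F(Z)\le q+p\eta-\Delta/n\le(q+p\eta)e^{-\Delta/n}.
$$
Define $Q$ by $dQ/dP=F(Z)/\E F(Z)$, so that
\begin{equation}\label{dens}
dQ/dP\ge F(Z)/(q+p\eta).
\end{equation}
Let $\E_Q$ refer to an i.i.d.\ sample from $Q$. By (\ref{i2}),
$$
\p(\Sigma\le N)\le e^{-nH-\Delta+o(1)}I,\qquad I=\E_Q\,e^{-L(N-\Sigma)}\I\{\Sigma\le N\}\le1 .
$$
If $\Delta>\ln(np)$, this bound is $o(K)$, because $x=O(\sqrt{np})$. So we may assume that $\Delta\le\ln(np)$. It remains to show that
\begin{equation}\label{I}
\limsup\,(1-\eta)\sqrt{2\pi n\nu}\;I\le1 .
\end{equation}

We use the following result of Graham and Vaaler \cite{GV}. For $\lambda>0$ the entire function
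$$
G_\lambda(y)=\frac{\sin^2\pi y}{\pi^2}\sum_{j\ge0}e^{-\lambda j}
\Big(\frac1{(y-j)^2}-\frac\lambda{y-j}+\frac\lambda y\Big)
$$
majorises $e^{-\lambda y}\I\{y\ge0\}$ on the real line. Its integral is $1/(1-e^{-\lambda})$, and $\int e^{ity}G_\lambda(y)\,dy=0$ for $|t|\ge2\pi$.

Given $\Omega>0$, apply Fourier inversion to $G_\lambda(\Omega y/(2\pi))$ with $\lambda=2\pi L/\Omega$. This gives
\begin{equation}\label{smooth}
I\le\frac1{\Omega(1-e^{-2\pi L/\Omega})}\int_{-\Omega}^\Omega|f(t)|^n\,dt,\qquad f(t)=\E_Qe^{itW}.
\end{equation}
We shall combine (\ref{smooth}) with
\begin{equation}\label{cf}
|f(t)|^n\le e^{-n(1-|f(t)|^2)/2},\qquad1-|f(t)|^2=\E_Q\big(1-\cos t(W_1-W_2)\big).
\end{equation}

{\it Step 5: the characteristic function}. As $L$ is bounded, we may assume that it converges.

Suppose first that $L\to0$. Take $\Omega=RL$ with $R$ fixed. Let $A$ be the event that $|X_1|,|X_2|\le L^{-1/2}$. Uniformly on $A$, the density (\ref{dens}) is at least $1-o(1)$ at both observations, and
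$$
W_1-W_2=(1+o(1))(X_2-X_1),\qquad\Omega|W_1-W_2|\to0 .
$$
Since $\E|X|^3\le pq$, we have $\E|X|^j\I\{|X|>L^{-1/2}\}=o(pq)$ for $j=0,1,2$. Hence $\E(X_1-X_2)^2\I_A=(2-o(1))pq$ under $P$. As $pq\ge\nu$,
$$1-|f(t)|^2\ge(1-o(1))\nu t^2$$
uniformly in $|t|\le\Omega$. By (\ref{cf}), the integral in (\ref{smooth}) is at most $(1+o(1))\sqrt{2\pi/(n\nu)}$. Since $1-\eta\sim L$, the left-hand side of (\ref{I}) is at most $(2\pi/R)/(1-e^{-2\pi/R})$. Letting $R\to\infty$ gives (\ref{I}).

Suppose now that $L\to L_*>0$. The function $(M-F)(z)/z^2$, extended by continuity to $z=0$, is jointly continuous in $(L,z)$. By Lemma \ref{L6}, it is positive for $z\ne1$, and it tends to infinity as $|z|\to\infty$, uniformly for $L$ near $L_*$. So for each fixed $\xi>0$
$$
\E Z^2\I\{|Z-1|>\xi\}=O(\Delta/n)=o(p).
$$
Let $\xi=\xi_n\to0$ so slowly that the left-hand side is $o(\xi^2p)$. Since $\E Z^2=p$, we get $\p(|Z-1|\le\xi)\sim p$. Chebyshev's inequality then gives $\p(|Z|\le\xi)\sim q$.

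By (\ref{dens}) and (\ref{i2}), these two events have $Q$-probabilities at least $(1-o(1))\theta$ and $(1-o(1))(1-\theta)$. On them $W=1+o(1)$ and $W=o(1)$, respectively. Fix $\Omega<2\pi$. Uniformly in $|t|\le\Omega$,
$$
1-|f(t)|^2\ge(2-o(1))\,\nu\,(1-\cos t).
$$
As $n\nu\to\infty$, Laplace's method bounds the integral in (\ref{smooth}) by $(1+o(1))\sqrt{2\pi/(n\nu)}$. The left-hand side of (\ref{I}) is therefore at most
$$
\frac{2\pi}\Omega\cdot\frac{1-e^{-L_*}}{1-e^{-2\pi L_*/\Omega}}\,.
$$
Letting $\Omega\uparrow2\pi$ gives (\ref{I}). Thus (\ref{upK}) is proved.

{\it Step 6: conclusion}. Relations (\ref{low}), (\ref{lowK}) and (\ref{upK}) yield (\ref{main}).

Let $x\to\infty$, $x=o(\sqrt n/\beta)$ and $\theta=\theta_x$. By (\ref{mp}), $L\to0$ and $(1-\eta)\sqrt{n\nu}\sim x$. Hence $K\sim\Phi_c(x)e^{x^2/2-nH}$. Replacing $\theta$ with $\lfloor n\theta\rfloor/n$ changes $m$ by at most $1/n=o(m)$. It changes $nH$ by $o(1)$, because $H'=-L$. So $K$ changes by a factor $1+o(1)$. Now (\ref{low}), (\ref{lowK}) and (\ref{upK}) yield (\ref{ratio}). \qed

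\pr\ of Theorem \ref{T2}. Inequality (\ref{Hoef}) is trivial for $x=0$. For $x>0$ it is Lemma \ref{L8} with $\delta=0$.

If $np<1$, then both $U_n(x,\beta)$ and $e^{-nH(\theta_x)}$ lie in $[q^n,1]\subset[e^{-2},1]$, and (\ref{log}) holds.

Let $np\ge1$. Since $0\le-H'(\theta)\le\ln(2p/\theta)$, moving $\theta$ within $[0,p]$ by at most $1/n$ changes $nH$ by at most
$$n\int_0^{1/n}\ln(2p/\theta)\,d\theta=\ln(2enp).$$
Apply (\ref{Hoef}) at the point $x(\theta)\le x$, where $\theta=\max\{\theta_x,1/n\}$. There $1/\omega=1+\tau\le1+p^2/\theta\le1+np$. Hence
$$
U_n(x,\beta)\le40e\,(1+np)^2e^{-nH(\theta_x)}.
$$
For $k=\lfloor n\theta_x\rfloor$, the standard Stirling bound $\p(B=k)\ge e^{-nH(k/n)}/\sqrt{8\max\{k,1\}}$ and (\ref{low}) give
$$
U_n(x,\beta)\ge\frac{e^{-nH(\theta_x)}}{2enp\sqrt{8np}}\,.
$$
These two estimates imply (\ref{log}). \qed

\pr\ of Corollary \ref{C3}. As $\beta\ge2$, we have $p<1/4$ and $\beta/2\le\gamma\le\beta$. If $\beta x/\sqrt n\to0$, then by Theorem \ref{T1}
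\begin{equation}\label{cub}
\ln\big(U_n(x,\beta)/\Phi_c(x)\big)=(1+o(1))\frac{\gamma x^3}{3\sqrt n}+o(1).
\end{equation}
This applies along every subsequence on which $\beta x^3/\sqrt n$ is bounded. It proves the necessity of the condition and gives the limit $e^{c/3}$.

Let $\beta x^3/\sqrt n\to\infty$. Passing to subsequences, we distinguish two cases.

If $x=o(\sqrt n)$, replace $\beta$ with $\beta'=\min\{\beta,\ 2+\sqrt n/x^2\}$. This can only decrease $U_n$. We have $\beta'x/\sqrt n\to0$ and $\beta'x^3/\sqrt n\to\infty$, so (\ref{cub}) gives the divergence.

If $x\asymp\sqrt n$, replace $\beta$ with $2$. Since $d(u)-s=(1-u)(q-p)m-u^2m^2$ and $(1-u)pq\le d(u)\le pq$,
$$
\frac{x^2}2-nH(\theta_x)=x^2\int_0^1(1-u)\frac{d(u)-s}{d(u)}\,du\ge\frac{x^2m(q-2p)}{3pq}\,.
$$
This remains valid at $x=\sqrt n$ by continuity. The right-hand side is of order $n$, because $m\ge px/\sqrt n$. The divergence follows from (\ref{log}) and $\Phi_c(x)\le e^{-x^2/2}$.

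Finally, Lemma 4 of \cite{N} states that, for $n>1$ and $x>0$,
$$
\frac{\sqrt{2\pi}\,C_n}{\sqrt{1+1/n}}\,\Phi_c\big(x\sqrt{1+1/n}\,\big)\le\Psi_n^c(x)
\le\frac{C_n(1+x^2/n)^{-(n-1)/2}}{(1-1/n)x}\,,
$$
where $C_n\to1/\sqrt{2\pi}$. For $x\to\infty$, $x=o(\sqrt n)$, this gives $\ln(\Psi_n^c(x)/\Phi_c(x))=O(x^4/n)+o(1)$. Hence (\ref{cub}) also holds with $\Psi_n^c$, and the same argument applies. \qed

\pr\ of Proposition \ref{P4}. Append zeros to the sample until its size is $N$. The self-normalised sum does not change, and Theorem \ref{T2} applies with $\beta=\sqrt{N/\lambda}$. Fix $x=(\lambda-k)/\sqrt k$ and let $N\to\infty$. Then $Np\to\lambda$.

Every limit point $k'$ of $N\theta_x$ solves $\lambda-k'=x\sqrt{k'}$, so $N\theta_x\to k$. Hence $NH(\theta_x)\to\lambda-k+k\ln(k/\lambda)$. It remains to pass to the limit in (\ref{Hoef}). \qed

{\bf Conclusion}. The two-point law that served in \cite{N} as a counterexample is asymptotically the worst case for the one-sided $T$-test under a third-moment restriction. The worst-case size is therefore governed by a binomial tail.

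For thresholds $x_k$ with $k=o(np)$ we have determined $U_n$ only up to the factor allowed by (\ref{log}). Whether (\ref{main}) extends to that extreme range is left open.

\end{document}
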